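# Repeating a small dataset can be superpolynomially faster than fresh data, even with random labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2026) found that repeating a small dataset can save compute, even when its labels are random. We prove that this small-vs-large gap can be superpolynomial, and that layer-wise tuning cannot always remove it. Our upper bounds are for a Gaussian-initialized two-layer ReLU network trained one layer at a time, with biases redrawn between the phases.

On the full parity in dimension $d$, repeating $N\le\exp(d^{1/3}/20)$ examples gives vanishing test loss with compute $N\cdot\mathrm{poly}(d)$. On fresh examples, noise-free SGD with the correlation loss needs compute $\exp(\Omega(\sqrt d))$. This holds for every batch size, initialization scale and learning rate schedule, provided that no example moves a neuron by more than its norm and that the width and network norm are at most $\exp(c\sqrt d)$.

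For a random-label warm-up followed by a linear readout, we determine the gap for every Boolean target under uniform inputs. With polynomial resources, repetition lowers the best asymptotic square loss by exactly the target's Fourier weight at degrees $d-O(1)$. Finally, for clipped and noisy gradients, we give a task with a gap of $2^{\Omega(d)}$ that no architecture or per-example loss can close.

## 1 Introduction

Training on fewer examples sometimes reaches a target performance with less compute (Charton and Kempe, 2024; Kopiczko et al., 2026). Liu et al. (2026) call this the *small-vs-large gap* and trace it to sampling bias, which rebalances the norms of the layers. They prove a polynomially improved upper bound for one quadratic neuron on 2-sparse parity. In their experiments, random labels work as well as true ones, and layer-wise tuning often closes the gap. They also hypothesize that the gap requires a computational-statistical gap.

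This leaves open whether repetition is ever more than a substitute for tuning. We show that it is, through a second mechanism. A neuron that is active on one example of a repeated set converges to that example. Its preactivation then measures the Hamming distance to the example exactly, including the low-order bits of the distance, and those bits can determine the label. On fresh data the same neuron performs a random walk, and these bits are lost.

Our contributions are the following.

- **A superpolynomial gap without gradient noise (Theorem 1).** On the full parity, the same optimizer with the same hyperparameters succeeds in polynomial time on a small set and fails for $\exp(\Omega(\sqrt d))$ examples on fresh data. The lower bound covers all small-step training with the correlation loss (Definition 1) and networks of bounded norm. The target is a single function, so it has no computational-statistical gap.
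- **The exact value of repeating random labels (Theorem 4).** Consider uniform inputs, polynomial resources, and a small-step warm-up followed by a linear readout. A fresh warm-up captures exactly the low-degree Fourier weight of the target. A repeated one captures exactly the weight at both ends of the spectrum.
- **A gap that survives every change of model (Theorem 5).** On a task built from a self-dual code, with gradient noise at the clipping scale, the ReLU network learns from a small set in polynomial time. Every model needs $\min\{N,2^{\Omega(d)}\}$ steps on a set of size $N$.

## 2 Related work

Reusing a batch helps on Gaussian single-index models by transforming the labels (Dandi et al., 2024; Arnaboldi et al., 2024; Lee et al., 2024). Kovačević et al. (2026) separate full-batch from one-pass training in sample complexity. Abbe et al. (2021) show that a specially constructed network can simulate any sample-based learner when the batch is small relative to the gradient precision, while large batches are limited to statistical queries. Their construction extracts examples from gradients. In Theorem 5 an ordinary ReLU layer does this through repetition, under noise as large as the gradients.

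The full parity is learnable from Rademacher-type initializations (Abbe and Boix-Adserà, 2022; Abbe et al., 2025). We build on this, since repetition produces such weights from Gaussian ones. The former paper also shows that both ends of the Fourier spectrum govern weak learning with symmetric initializations.

Hardness of a fixed high-degree parity is known for gradient descent with injected noise (Abbe et al., 2025; Shoshani and Shamir, 2025). The closest noise-free bound is due to Barzilai and Shamir (2026). They treat a periodic target with Gaussian inputs, the correlation loss and learning rate at most $1/d$, by bounding alignment with a hidden direction. Theorem 3 instead controls the weights modulo every period, and allows adaptive steps as large as the weights.

Maennel et al. (2020) show that random labels align the first layer with the input covariance. Our inputs are isotropic, so that effect is absent. Predicting from similarities to stored examples goes back to Balcan and Blum (2006), and Chen et al. (2026) use the features created by two large SGD updates. Feldman and Ghazi (2017) separate queries on several examples from queries on fewer. Our layer-wise protocol with redrawn biases follows Damian et al. (2022).

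## 3 Setup

**Tasks.** Inputs lie in $\{\pm1\}^d$ and labels in $\{\pm1\}$. We write $\chi_S(x)=\prod_{j\in S}x_j$ and $L(f)=\mathbb E(f(x)-y)^2$. The zero predictor has loss $1$. Throughout, $d$ is sufficiently large and $c,C$ are positive universal constants. Networks and their path norms are
$$f(x)=\sum_{i=1}^m a_i\,\mathrm{ReLU}(w_i\cdot x+b_i),\qquad \|f\|_P=\sum_i|a_i|\,\|w_i\|_1 .$$

**Data reuse strategies.** A dataset of size $N$ is processed in epochs. Each epoch partitions it into batches of size $B$, in an order independent of the data. Fresh data corresponds to $N=\infty$. *Compute* is the number of steps times the batch size.

**Two-phase training.** Our upper bounds use the following algorithm. Noise $\mathcal N(0,\tau^2I)$ is added to each batch gradient, and $\tau=0$ except in Theorems 2 and 5.

1. Draw $w_i\sim\mathcal N(0,I/d)$ and uniform signs $a_i$. Set $b_i=-\theta$, where $\theta=\sqrt{2\log(100N)}$. Train the $w_i$ for $K$ epochs on $(x_s,\tilde y_s)_{s\le N}$ by SGD on the correlation loss $-\tilde y f(x)$, with learning rate $\eta$ and weight decay $\lambda=d^{2/3}/N$. The labels $\tilde y_s$ may be true or random.
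2. Rescale each $w_i$ to norm $\sqrt d$, and redraw $b_i\sim\mathrm{Unif}[-d-1,d+1]$. Starting from $a=0$, run $T_2$ steps of SGD on the square loss with fresh, correctly labeled examples, clipping each $a_i$ to $[-Q/m,Q/m]$. Output the averaged iterate.

Our noise-free lower bound covers a much larger class.

**Definition 1 (small-step training).** Each hidden weight starts as a centered isotropic Gaussian of any variance, possibly normalized. On batch $I_t$ it is updated by
$$w\leftarrow\rho_t\Big(w+\gamma_t\sum_{s\in I_t}y_s\,\mathbf 1\{w\cdot x_s+b_t>0\}\,x_s\Big).\tag{1}$$
For each neuron, $\gamma_t$ and $b_t$ are arbitrary functions of the history before the batch, and $\rho_t>0$ is arbitrary. We require $|\gamma_t|\sqrt d\le\|w\|_2$ whenever the neuron is active somewhere on the cube.

The condition says that one example moves a neuron by at most its own norm. Subject to it, (1) includes correlation-loss SGD with any layer-wise learning rates, weight decay or normalization, and any simultaneous training of the output weights and biases.

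## 4 Small-vs-large gap: less data can be superpolynomially faster

**Theorem 1 (full parity).** Let $x$ be uniform and $y=\chi_{[d]}(x)$. The first layer may be trained on true or random labels.

(a) Let $1\le N\le\exp(d^{1/3}/20)$ and let $B$ divide $N$. Two-phase training, with suitable small-step hyperparameters, reaches $\mathbb E L(f)\le 2/d$. Its width and path norm are $\mathrm{poly}(d)$, and its compute is $N\cdot\mathrm{poly}(d)$.

(b) Consider any small-step training of width at most $e^{c\sqrt d}$ that spends compute at most $\min\{N,e^{c\sqrt d}\}$ on a dataset of size $N\le\infty$. With probability at least $1-e^{-c\sqrt d}$, every network with the resulting hidden weights and $\|f\|_P\le e^{c\sqrt d}$ has $L(f)\ge1-e^{-c\sqrt d}$.

Over the range in (a), the required compute is therefore linear in the dataset size, up to a factor $\mathrm{poly}(d)$. Taking $N=d$ gives a polynomial-time algorithm. The same algorithm fails if its repeated batches are replaced by fresh ones.

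## 5 Unpacking the gap

### 5.1 Earlier explanations do not apply

The labels are binary, so transforming them gives no new statistical queries. Theorem 1 holds for all batch sizes, so the gap is not explained by gradient variance. Nor is it explained by growth of the output layer, which is frozen in our first phase and arbitrary in the lower bound.

### 5.2 Our explanation: repetition stores examples, and a single pass blurs them

Call a dataset *spread* if $|x_s\cdot x_r|\le d^{2/3}$ for all $s\ne r$.

**Theorem 2 (repetition).** Let $N\le\exp(d^{1/3}/20)$, $B\mid N$, $M\ge1$, $\varepsilon\in(0,1)$ and $\tau\ge0$. There are hyperparameters with
$$m,Q\le\mathrm{poly}(d,M,1/\varepsilon),\qquad K,T_2\le\mathrm{poly}(d,M,1/\varepsilon,1+\tau^2NB)$$
such that the following holds for every task and every spread dataset with arbitrary labels. For all functions $h_s$ bounded by $M$,
$$\mathbb E L(f)\le L(F)+\varepsilon,\qquad\text{where } F(x)=\frac1N\sum_{s=1}^N h_s(x_s\cdot x).$$
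Per-example gradients have norm at most some $G=\mathrm{poly}(d,M,1/\varepsilon)$ that does not depend on $\tau$. For $\tau=0$ the training is small-step, on any data.

*Proof sketch.* A fraction $\Omega(1/\theta)$ of the neurons start out active on exactly one example, with a matching sign. Each such neuron moves along a segment toward that example. By convexity its active set never changes. The redrawn biases then realize arbitrary functions of the inner product. The $h_s$ need no smoothness.

**Theorem 3 (one pass).** Run small-step training of width at most $e^{c\sqrt d}$ on at most $e^{c\sqrt d}$ fresh examples. Suppose that $x$ is uniform and
$$\mathbb E[y\mid x]=\sum_{|S|\ge0.9d}c_S\chi_S(x),\qquad\sum_S|c_S|\le e^{c\sqrt d}.$$
This includes random labels. With probability at least $1-e^{-c\sqrt d}$, at every step, every network with the current hidden weights satisfies
$$|\mathbb E[f\chi_S]|\le e^{-3c\sqrt d}\,\|f\|_P\qquad\text{for all }|S|\ge0.9d.$$

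*Proof sketch.* Correlation with a high-degree parity requires $\sum_j\cos(2\omega w_j)$ to be close to $-d$ at some frequency $\omega$. An update multiplies this sum by a cosine and adds a nearly centered error weighted by the matching sine. Since $\cos^2+\sin^2=1$, the errors do not accumulate. The step condition keeps the product of the cosines away from $-1$.

Some step condition is necessary. With $B=N$ and $\eta\lambda=1$, a single step of our first phase stores the examples.

## 6 Random labels and interventions

### 6.1 What repeating random labels buys

Let $x$ be uniform and $y=f_d^\star(x)$ for Boolean functions $f_d^\star$. Write $W^{\le r}$ and $W^{\ge d-r}$ for the sums of squared Fourier coefficients of $f_d^\star$ at the indicated degrees. After passing to a subsequence, we may define
$$W_{\rm low}=\lim_{r\to\infty}\lim_{d\to\infty}W^{\le r},\qquad W_{\rm top}=\lim_{r\to\infty}\lim_{d\to\infty}W^{\ge d-r}.$$

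A *random-label scheme* has two stages. First it runs small-step SGD on the correlation loss with random labels, using hyperparameters fixed in advance. It may also rescale the weights and redraw the biases independently of the data. Then it freezes the hidden layer and fits the output weights to the target by any method. Its width, warm-up compute and final path norm are polynomial in $d$.

Let $L_{\rm fresh}$ be the infimum of $\limsup_d\mathbb E L(f)$ over schemes whose warm-up never repeats an example. Let $L_{\rm repeat}$ be the infimum over all schemes.

**Theorem 4 (the gap equals the top Fourier weight).**
$$L_{\rm fresh}=1-W_{\rm low},\qquad L_{\rm repeat}=1-W_{\rm low}-W_{\rm top}.$$
Two-phase training approaches both values with polynomial total compute.

For sparse parity the gap is $0$ at this scale, which is consistent with the interventions of Liu et al. For the full parity times majority, and for parities of degree $d-O(1)$ with unknown support, the gap is $1$.

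### 6.2 A gap that no intervention closes

With uniform inputs, a random-label warm-up uses no information about the task, so a well-designed initialization could replace it. This fails when the input distribution is unknown.

A *noisy gradient method* accesses data only through batch averages of per-example vectors of norm at most $G$, with $\mathcal N(0,\tau^2I)$ added. The map from an example to its vector may depend on the example's index, on earlier answers and on internal randomness. This covers clipped gradients of any model with a per-example loss, under any initialization and optimizer.

**Theorem 5 (all architectures).** For large $d\equiv6\pmod 8$, there is a family of tasks $D_\sigma$ with the following properties.

(a) Let $N\le\exp(d^{1/3}/20)$ and $B\mid N$. Two-phase training with noise $\tau=G$ reaches $\mathbb E L(f)\le2/d$ on every $D_\sigma$ in $\mathrm{poly}(d,N)$ steps. The first-phase labels may be random.

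(b) Consider any noisy gradient method with $\tau\ge G$ and any batch size, run for at most $\min\{N,2^{d/200}\}$ steps on a dataset of size $N\le\infty$. Its accuracy, averaged over $\sigma$, is at most $\frac12+2^{-\Omega(d)}$. For population gradients, $\tau\ge2^{-d/50}G$ suffices.

*Proof sketch.* Inputs come from a hidden code in which the Hamming distance modulo $4$ tells whether two labels agree. One stored input therefore yields a classifier. Yet any fixed statistic of a single example has almost the same mean as under random labels.

## 7 Discussions

Repetition has at least two effects. It rebalances layers, as Liu et al. show, and tuning can imitate this. It also writes examples into the weights, which small-step training on fresh data cannot imitate.

**Limitations.** Our upper bounds use layer-wise training, negative first-phase biases and redrawn biases. Theorem 3 is specific to the update (1), so it excludes momentum and Adam on the first layer. It bounds correlation and square loss rather than the accuracy of $\operatorname{sign}f$. Theorem 5 needs gradient noise, and some such assumption is unavoidable for arbitrary architectures (Abbe and Sandon, 2020). We do not determine the polynomial gap for sparse parity.

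## A Proof details

### A.1 Analysis of Phase 1

Put $J=N/B$, $\beta=\eta\lambda$, $\kappa=\beta J$ and $u_s=d^{-2/3}x_s$. Note that $9\le\theta^2\le d^{1/3}/10+10$.

Suppose the input coordinates are uniform and $\lfloor d^{1/3}/4\rfloor$-wise independent. For $j=\lfloor d^{1/3}/8\rfloor$ we have $\mathbb E(x_s\cdot x_r)^{2j}\le(jd)^j$. Markov's inequality gives
$$\Pr[\text{the dataset is not spread}]\le N^28^{-j}=e^{-\Omega(d^{1/3})}.\tag{2}$$

Fix a spread dataset. Say that a neuron *selects* $s$ if its sign is $a=\tilde y_s$ and its initial weight satisfies
$$w_0\cdot x_s\ge\theta+\tfrac1{2\theta},\qquad w_0\cdot x_r\le\theta-\tfrac1{2\theta}\quad(r\ne s).\tag{3}$$

**Lemma 1.** A neuron selects $s$ with probability $p_s\ge c/(\theta N)$.

*Proof.* The standard Gaussian $w_0\cdot x_s$ lies in $[\theta+\frac1{2\theta},\theta+\frac1\theta]$ with probability at least $c\,e^{-\theta^2/2}/\theta$. Given such a value, $w_0\cdot x_r$ is Gaussian with variance at most $1$ and mean at most $d^{-1/3}(\theta+1)\le\frac1{2\theta}$. It violates (3) with probability at most $e^{-(\theta-1/\theta)^2/2}\le e/(100N)$. Take a union bound over $r$. The sign matches with probability $1/2$. ∎

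**Lemma 2.** Let $\rho,\delta\in(0,1/d]$. There are $\kappa\le1/d$ and $K$, with $1/\kappa,K\le\mathrm{poly}(d,m,1/\rho,1/\delta,1+\tau^2NB)$, such that the following holds with probability at least $1-\delta$. For every $s$, every neuron that selects $s$ ends Phase 1 with $\|w-u_s\|_1\le2\rho$.

*Proof.* While the neuron is active only on $s$, its update is
$$w_{t+1}=(1-\beta)w_t+\beta J\,\mathbf 1\{s\in I_t\}\,u_s-\eta\tau\xi_t,$$
where $\xi_t$ is standard Gaussian. The solution of this recursion is
$$w_t=(1-\beta)^tw_0+\big(1-(1-\beta)^t\big)u_s+e_t,$$
$$e_t=\sum_{r<t}(1-\beta)^{t-1-r}\Big[\beta\big(J\,\mathbf 1\{s\in I_r\}-1\big)u_s-\eta\tau\xi_r\Big].$$
The partial sums of $J\mathbf 1\{s\in I_r\}-1$ vanish after each epoch and are bounded by $J$ in absolute value. By summation by parts, the first part of $e_t$ has $\ell_1$ norm at most $2\kappa d^{1/3}$. Each coordinate of the second part is Gaussian with variance at most $\eta^2\tau^2/\beta\le\kappa\tau^2NB$.

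Take $K=\lceil\kappa^{-1}\log(4md/(\rho\delta))\rceil$. With probability at least $1-\delta/2$, for all selecting neurons and all $t\le KJ$,
$$\|e_t\|_1\le2\kappa d^{1/3}+d\sqrt{2\kappa\tau^2NB\log(4mdKJ/\delta)}.$$
Since $\log J\le d$, this is at most $\rho$ for an inverse-polynomial choice of $\kappa$.

The vector $u_s$ also satisfies (3), because $u_s\cdot x_s=d^{1/3}$ and $u_s\cdot x_r\le1$. Hence so does every convex combination of $w_0$ and $u_s$. As $\rho<\frac1{2\theta}$, induction shows that the active set remains $\{s\}$.

Finally, by Markov's inequality, all $\|w_0\|_1\le2m\sqrt d/\delta$ with probability at least $1-\delta/2$. Then $(1-\beta)^{KJ}\|w_0-u_s\|_1\le\rho$. ∎

### A.2 Analysis of Phase 2: proof of Theorem 2

We use the standard sampling argument for random features (Rahimi and Recht, 2008). The possible values of $x_s\cdot x$ lie in $[-d,d]$ and are spaced by $2$. Summing translates of a fixed bump function gives a $C^2$ function $H_s$ that agrees with $h_s$ at these values, is supported in $[-d-1,d+1]$, and has $|H_s''|\le CM$. Thus
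$$H_s(t)=\int_{-d-1}^{d+1}H_s''(-b)\,\mathrm{ReLU}(t+b)\,db.$$
Define
$$a_i^*=\frac{(2d+2)H_s''(-b_i)}{mNp_s}$$
if neuron $i$ selects $s$, and $a_i^*=0$ if it selects nothing. By Lemma 1, $|a_i^*|\le Q/m$ with $Q=CMd^2$.

Let $f^\circ$ be the network with output weights $a^*$ in which each selecting neuron has weight exactly $x_s$. For every $x$, the value $f^\circ(x)$ is a sum of $m$ independent terms, and its mean is $F(x)$. All features are bounded by $2d+1$. Therefore, with $Y=Q(2d+1)+1$,
$$\mathbb E L(f^\circ)\le L(F)+Y^2/m.$$

On the event of Lemma 2, the rescaled weight of a selecting neuron is within $2\sqrt d\cdot2\rho/\|u_s\|_2$ of $x_s$ in $\ell_2$. Its feature is then within $4\rho d^2$ of the ideal one. All residuals are bounded by $Y$, so the actual network $f^*$ with output weights $a^*$ satisfies
$$\mathbb E L(f^*)\le L(F)+Y^2/m+8YQ\rho d^2+\delta Y^2.$$

In both phases, per-example gradients are bounded by $G=2Y(2d+1)\sqrt m$. The standard guarantee for averaged projected SGD on a convex objective gives, with a suitable step size,
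$$\mathbb E L(f)\le\mathbb E L(f^*)+\frac{Q}{\sqrt m}\sqrt{\frac{G^2+m\tau^2}{T_2}}.$$
Choose $m,\rho,\delta,T_2$ so that each of the four error terms is at most $\varepsilon/4$. The output has $\|f\|_P\le Qd$.

For $\tau=0$, Phase 1 has the form (1) with $|\gamma_t|\sqrt d=\kappa d^{-1/6}/(1-\beta)\le2/d$. A neuron that is active somewhere has $\|w\|_2\ge\theta/\sqrt d$. So the training is small-step. ∎

### A.3 Analysis of one-pass training: proof of Theorem 3

**Lemma 3.** Let $R_0=0$ and $R_{n+1}=c_nR_n+s_nX_n$, with $c_n^2+s_n^2\le1$. Suppose that $R_n,c_n,s_n$ are $\mathcal G_n$-measurable and that $\mathbb E[e^{tX_n}\mid\mathcal G_n]\le e^{vt^2/2}$ for all $t$. Then $\mathbb E\exp(R_n^2/4v)\le1+en$.

*Proof.* Use $e^{z^2/4v}=\mathbb E_g e^{gz/\sqrt{2v}}$ for a standard Gaussian $g$. With $q=R_n^2/4v$,
$$\mathbb E\big[e^{R_{n+1}^2/4v}\mid\mathcal G_n\big]\le(1-s_n^2/2)^{-1/2}\exp\Big(\frac{c_n^2q}{1-s_n^2/2}\Big)\le\exp\Big(q+\frac{s_n^2}2(1-q)\Big).$$
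The right side is at most $e^{\max(q,1)}\le e^q+e$. Take expectations and induct. ∎

**Lemma 4.** Let $Z$ take finitely many real values, and let $g$ be a real random variable with $|g|\le1$ and $\mathbb Eg=0$. For all $t\in\mathbb R$ and $\Omega>0$,
$$|\mathbb E[g\mathbf 1\{Z>t\}]|\le C\int_0^\Omega|\mathbb E[ge^{i\omega Z}]|\frac{d\omega}\omega+\frac C\Omega\int_0^\Omega|\mathbb Ee^{i\omega Z}|\,d\omega.$$

*Proof.* This is Esseen's smoothing argument. Let $W$ be independent, with density proportional to $(\sin(w/4)/w)^4$. Then $\mathbb E|W|<\infty$, and its characteristic function vanishes outside $[-1,1]$. Fourier inversion bounds $|\mathbb E[g\mathbf 1\{Z+W/\Omega>t\}]|$ by the first term.

The two indicators differ only if $|Z-t|\le|W|/\Omega$. This has probability at most $(2\mathbb E|W|+1)\sup_a\Pr[a\le Z\le a+1/\Omega]$. Esseen's concentration inequality (Petrov, 1975, Chapter III) bounds this supremum by the second term. ∎

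Set $\Lambda=\delta_0\sqrt d$ for a small constant $\delta_0$, and let $n_0=\lfloor e^{\Lambda/2}\rfloor$. We prove the theorem with $c=\delta_0/8$. Fix one neuron.

**Step 1: reduction and stopping.** Divide out the factors $\rho_t$ and the initial scale, and process each batch one example at a time. This gives
$$u_0\sim\mathcal N(0,I),\qquad u_{n+1}=u_n+\gamma_ny_n\mathbf 1\{x_n\in H_n\}\,x_n.$$
The number $\gamma_n$ and the halfspace $H_n$ are determined before example $n$ is seen. The normal of $H_n$ is $u_{n'}$, where $n'\le n$ is the start of the batch. If $H_n$ meets the cube, then $|\gamma_n|\sqrt d\le\|u_{n'}\|_2$.

Replace $\gamma_n$ by $0$ when $\Pr(H_n)<e^{-\Lambda}$, and at all times after such a halfspace is hit. This changes the sequence up to time $n_0$ with probability at most $e^{-\Lambda/2}$.

Let $V_n=1+\sum_{r<n}\gamma_r^2\mathbf 1\{x_r\in H_r\}$. Call time $n$ *regular* if $\|u_n\|_2^2\le2dV_n$ and
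$$|\mathbb E_x[\chi_S(x)\mathbf 1\{u_n\cdot x>t\}]|\le e^{-4\Lambda}\qquad\text{for all }t\text{ and all }|S|\ge0.9d-1.\tag{4}$$
Set $\gamma_n=0$ from the first irregular time onward. It now suffices to show that time $n_0$ is regular with high probability. By construction, $\gamma_n^2\le2V_n$ for all $n$.

**Step 2: a general recursion.** Consider a sequence $A_n$ that changes only when $\gamma_n\ne0$ and $x_n\in H_n$, and then satisfies
$$A_{n+1}=c_nA_n+s_n\,y_n\,(z_n\cdot x_n).$$
Here $c_n,s_n,z_n$ are determined by the past, $c_n^2+s_n^2\le1$, and $\|z_n\|_2^2\le2d$. At other times put $c_n=1$ and $s_n=0$. We claim that, with probability at least $1-e^{-11\Lambda}$,
$$\Big|A_{n_0}-A_0\prod_{n<n_0}c_n\Big|\le d/40.\tag{5}$$

Condition on the past and on $x_n\in H_n$. By (4) and the assumption on the labels, the mean of $y_n(z_n\cdot x_n)$ has absolute value at most
$$\|z_n\|_1\,e^{\Lambda}\,e^{-4\Lambda}/\Pr(H_n)\le2de^{-2\Lambda}.$$
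These means contribute $o(d)$ in total.

For uniform $x$ we have $\mathbb E\exp((z_n\cdot x)^2/8d)\le\sqrt2$. By Jensen's inequality,
$$\mathbb E\big[\exp\big((z_n\cdot x)^2/(8d\Lambda)\big)\mid x\in H_n\big]\le(\sqrt2e^\Lambda)^{1/\Lambda}\le4.$$
So the centered increment is sub-Gaussian with variance proxy $v=Cd\Lambda$. By Lemma 3 and Markov's inequality, the centered part exceeds $d/50$ in absolute value with probability at most $4n_0e^{-d/(C'\Lambda)}$, for a universal $C'$. This is at most $e^{-11\Lambda}$ when $\delta_0$ is small, which proves (5).

**Step 3: the norm.** The sequence $A_n=\frac12(\|u_n\|_2^2/V_n-d)$ obeys the recursion with
$$c_n=V_n/V_{n+1},\qquad s_n=\gamma_n\sqrt{V_n}/V_{n+1},\qquad z_n=u_n/\sqrt{V_n}.$$
Indeed, $c_n^2+s_n^2=V_n/V_{n+1}\le1$. Also $|A_0|\le d/4$ with probability $1-e^{-\Omega(d)}$. Hence $\|u_{n_0}\|_2^2\le2dV_{n_0}$ with probability at least $1-e^{-10\Lambda}$.

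**Step 4: one frequency.** Fix $\omega>0$. The sequence $A_n=\sum_j\cos(2\omega u_{n,j})$ obeys the recursion with
$$c_n=\cos(2\omega\gamma_n),\qquad s_n=\sin(2\omega\gamma_n),\qquad z_{n,j}=-\sin(2\omega u_{n,j}).$$
Put $\Phi_n=e^{-2\omega^2}\prod_{r<n}c_r$, and call $\omega$ *bad* if $|A_{n_0}/d-\Phi_{n_0}|>1/20$. By (5) and Hoeffding's inequality for $A_0$, each $\omega$ is bad with probability at most $e^{-10\Lambda}$.

While $4\omega^2V_r\le1$, we have $|2\omega\gamma_r|\le\sqrt2<\pi/2$. On this range $0\le\cos z\le e^{-z^2/2}$. Thus $0\le\Phi_r\le e^{-2\omega^2V_r}$, up to and including the first $r$ with $4\omega^2V_r>1$. After that, $|\Phi_r|$ does not increase. Consequently $\Phi_{n_0}\ge-e^{-1/2}$ always, and $\Phi_{n_0}\le e^{-1/2}$ if $4\omega^2V_{n_0}>1$.

Write $u=u_{n_0}$ and $V=V_{n_0}$, and suppose $\omega$ is not bad. Since $e^{-1/2}+1/20<2/3$, we get $\sum_j\cos^2(\omega u_j)\ge d/6$. For $|S|\ge0.9d-1$, it follows that
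$$|\mathbb E[\chi_Se^{i\omega u\cdot x}]|\le\prod_{j\in S}|\sin(\omega u_j)|\le\exp\Big(-\frac12\sum_{j\in S}\cos^2(\omega u_j)\Big)\le e^{-d/40}.$$
If also $\omega\sqrt V>1/2$, then $\sum_j\sin^2(\omega u_j)\ge d/6$, and so $|\mathbb Ee^{i\omega u\cdot x}|\le e^{-d/12}$.

**Step 5: all halfspaces.** Let $\Omega=e^{5\Lambda}$. Let $\mu$ be the $d\omega/\omega$ measure of the bad frequencies in $[3^{-n_0/2}/\Omega,\Omega]$. The whole interval has measure at most $e^\Lambda$. By Fubini's theorem and Markov's inequality, $\mu\le e^{-5\Lambda}$ with probability at least $1-e^{-4\Lambda}$.

Apply Lemma 4 with $Z=u\cdot x/\sqrt V$ and $g=\chi_S$. Since $1\le V\le3^{n_0}$, frequencies of $Z$ in $[1/\Omega,\Omega]$ correspond to frequencies in the interval above. Below $1/\Omega$, Step 3 gives $|\mathbb E[ge^{i\omega Z}]|\le\omega\sqrt{2d}$. In the second integral, frequencies below $1/2$ contribute $O(1/\Omega)$, and on the rest we use $d\omega/\Omega\le d\omega/\omega$. The left side of (4) is therefore at most
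$$C\big(\sqrt d/\Omega+e^{-d/40}\log\Omega+\mu\big)\le e^{-4\Lambda}.$$

Thus the original neuron satisfies (4) at all times up to $n_0$, except with probability $2e^{-\Lambda/2}$. Take a union bound over the neurons. Finally,
$$\mathbb E[\chi_S\,\mathrm{ReLU}(w\cdot x+b)]=\int_{-b}^\infty\mathbb E[\chi_S\mathbf 1\{w\cdot x>t\}]\,dt,$$
and the integrand vanishes for $|t|>\|w\|_1$. Hence $|\mathbb E[f\chi_S]|\le2e^{-4\Lambda}\|f\|_P$. ∎

### A.4 Proofs of Theorems 1 and 4

**Theorem 1.** For (a), take $h_s(t)=\chi_{[d]}(x_s)(-1)^{(d-t)/2}$. Then $F=\chi_{[d]}$. Apply Theorem 2 with $M=1$ and $\varepsilon=1/d$. By (2), datasets that are not spread add $o(1/d)$ to the expected loss.

For (b), a run with compute at most $N$ repeats no example. Apply Theorem 3 and $L(f)\ge1-2\mathbb E[f\chi_{[d]}]$. ∎

**Theorem 4, upper bounds.** Fix $r$. Let $k_r(z\cdot x)=\sum_S\chi_S(z)\chi_S(x)$, where the sum is over $|S|\le r$ and $|S|\ge d-r$. By permutation symmetry, this depends only on $z\cdot x$. It has at most $M=2(d+1)^r$ terms.

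Take $h_s=f_d^\star(x_s)\,k_r$ and $N=dM$. The mean of $F$ is the projection of $f_d^\star$ onto these degrees, and its variance is at most $M/N$. Theorem 2 and (2) give
$$\mathbb E L(f)\le1-W^{\le r}-W^{\ge d-r}+o(1).$$

For the fresh bound take $K=0$, so that each rescaled $w$ is uniform on the sphere of radius $\sqrt d$. Write $w^S=\prod_{j\in S}w_j$. For $|S|=k$, sign symmetry gives
$$\mathbb E[w^S(w\cdot x)^k]=k!\,\mathbb E[(w^S)^2]\,\chi_S(x),$$
where $\mathbb E[(w^S)^2]=\prod_{j<k}\frac d{d+2j}$ is bounded below in terms of $r$ for $k\le r$. So the part of $f_d^\star$ of degree at most $r$ equals $\mathbb E_wH_w(w\cdot x)$ for polynomials $H_w$. After a smooth cutoff outside $[-d,d]$, each $H_w$ is supported in $[-d-1,d+1]$ and has $|H_w''|\le d^{O(r)}$. The argument of A.2, with $a_i^*=(2d+2)H_{w_i}''(-b_i)/m$, gives $\mathbb E L(f)\le1-W^{\le r}+o(1)$. Now let $r\to\infty$ in both bounds.

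**Theorem 4, lower bounds.** We use a standard dimension argument (Kamath et al., 2020; Abbe and Boix-Adserà, 2022). Let $P$ be the orthogonal projection onto the span of the $m$ features. Their law does not depend on the target and is invariant under signed permutations of the coordinates. Hence $\mathbb EP$ is diagonal in the Fourier basis, with an eigenvalue $\mu_k\in[0,1]$ at degree $k$. Taking traces gives $\mu_k\le m/\binom dk$.

Choose a constant $r$ with $m=o(d^{r+1})$. Then $\mu_k=o(1)$ uniformly over $r<k<d-r$. Every scheme therefore has
$$\mathbb E L(f)\ge1-\mathbb E\|Pf_d^\star\|^2\ge1-W^{\le r}-W^{\ge d-r}-o(1).$$

For a fresh scheme, write $f_d^\star=g+g_{\rm top}$, where $g_{\rm top}$ is the part of degree at least $d-r$. The absolute Fourier coefficients of $g_{\rm top}$ sum to at most $(d+1)^{r/2}$. By Theorem 3, $\langle f,g_{\rm top}\rangle=o(1)$ with probability $1-o(1)$. On that event,
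$$L(f)=1-2\langle f,g\rangle+\|f\|^2-o(1)\ge1-\|Pg\|^2-o(1).$$
Since $\mathbb E\|Pg\|^2\le W^{\le r}+o(1)$, both lower bounds follow. ∎

### A.5 Proof of Theorem 5

**The task.** For every large length divisible by $8$, there is a binary self-dual code whose weights are all divisible by $4$ and whose minimum distance is at least a tenth of its length (MacWilliams et al., 1972). Take such a code $\mathcal C$ of length $d+2$ and distance $\Delta$. It contains the all-ones word.

Draw $v$ uniformly from the codewords with $v_{d+1}=v_{d+2}$. Set $x_j=(-1)^{v_j}$ for $j\le d$, and $y=(-1)^{v_{d+1}}$. Then $x$ lies in $\mathcal H=\{x:\chi_{[d]}(x)=1\}$.

For $\sigma=(\pi,z)$, with $\pi$ a uniform permutation and $z$ uniform in $\mathcal H$, let $D_\sigma$ be the law of $(z\odot\pi(x),y)$. The average of $D_\sigma$ over $\sigma$ is the uniform law $D_0$ on $\mathcal H\times\{\pm1\}$.

By self-duality, $\mathbb E[\chi_S(x)y^\iota]=1$ if $\mathcal C$ contains a word $(\mathbf 1_S,\alpha_1,\alpha_2)$ with $\alpha_1+\alpha_2=\iota\pmod 2$. Otherwise this expectation is $0$. Let $\mathcal P$ be the family of sets $S$ that occur, each with its unique $\iota_S$. Its members are at pairwise distance at least $\Delta-2$. They include $\emptyset$ and $[d]$, both with $\iota=0$.

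**Part (a).** The inputs are $(\Delta-3)$-wise independent, so (2) applies. Distances in $\mathcal C$ are multiples of $4$. Hence two examples satisfy $x\cdot x'\equiv d\pmod8$ if $y=y'$, and $x\cdot x'\equiv d+4\pmod8$ otherwise. So $y=h_s(x_s\cdot x)$ for a $\pm1$-valued function $h_s$. Apply Theorem 2 with $M=1$, $\varepsilon=1/d$ and $\tau=G$.

**Lemma 5.** Let $\Gamma=2^{4-\Delta}$. For every scalar- or vector-valued $g$,
$$\mathbb E_\sigma\|\mathbb E_{D_\sigma}g-\mathbb E_{D_0}g\|^2\le\Gamma\,\mathbb E_{D_0}\|g\|^2.$$

*Proof.* It suffices to treat scalar $g$. Extend it by zero outside $\mathcal H$, so that $\sum\hat g^2=\frac12\mathbb E_{D_0}g^2$. The difference of means is
$$\sum_{S\in\mathcal P\setminus\{\emptyset,[d]\}}\hat g(\pi S,\iota_S)\,\chi_{\pi S}(z).$$
Its mean square over $z\in\mathcal H$ is at most twice its mean square over the cube, which is $\sum_S\hat g(\pi S,\iota_S)^2$. After averaging over $\pi$, it remains to show that $\mathcal P$ contains at most a fraction $\Gamma$ of the $k$-sets, for $0<k<d$.

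If it contains any, then $k,d-k\ge\Delta-2$. Put $j=\Delta/4-1$. Swapping $j$ elements of a member for $j$ non-elements gives $\binom kj\binom{d-k}j\ge16^j=1/\Gamma$ different $k$-sets. Different members give disjoint collections, since $4j<\Delta-2$. ∎

**Part (b).** Condition on the batch schedule and the internal randomness. Suppose there are $T$ steps and each example is used at most $K$ times. A predictor independent of $\sigma$ has average accuracy $1/2$. It therefore suffices to bound the average total variation distance from the answers to a reference law that does not depend on $\sigma$.

*Large batches.* Following Abbe and Sandon (2020), let the reference answer each query with its mean under $D_0$ plus noise. Its queries are independent of $\sigma$ and of the data. By Lemma 5, the mean squared difference between a batch average and the $D_0$ mean is at most $G^2(\Gamma+1/B)$. The chain rule for relative entropy and Pinsker's inequality give
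$$\mathbb E\,\mathrm{TV}\le\frac G{2\tau}\sqrt{T(\Gamma+1/B)}.\tag{6}$$
This also holds for population gradients, with $B=\infty$.

*Small batches.* We use the product structure familiar from local privacy and communication bounds (Kasiviswanathan et al., 2011; Steinhardt et al., 2016). Reveal each per-example vector separately, with noise $\mathcal N(0,\tau^2BI)$. Averaging over the batch recovers the original answer.

Given the examples $\zeta_s$, the transcript $U$ has density $\prod_s\ell_s(U,\zeta_s)$, where $\ell_s$ collects the Gaussian factors of example $s$. Let $p_\sigma$ and $p_0$ be the densities of $U$ when the examples come from $D_\sigma$ and $D_0$. Put
$$r_s(U,\zeta)=\frac{\ell_s(U,\zeta)}{\mathbb E_{D_0}\ell_s(U,\cdot)},\qquad\delta_s=\mathbb E_{D_\sigma}r_s-1.$$
Then $p_\sigma/p_0=\prod_s(1+\delta_s)$ with $\delta_s\ge-1$. Consequently,
$$\mathrm{TV}=\mathbb E_{p_0}(1-p_\sigma/p_0)_+\le\sum_s\mathbb E_{p_0}|\delta_s|.$$
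For each fixed $U$, Lemma 5 gives $\mathbb E_\sigma\delta_s^2\le\Gamma\,\mathbb E_{D_0}r_s^2$.

Now $r_s(\cdot,\zeta)$ is the likelihood ratio, relative to $p_0$, of the transcript with $\zeta_s=\zeta$. The functional $\int p^2/p'$ is jointly convex. So $\mathbb E_{p_0}r_s^2$ is at most the largest value of this functional over two fixed datasets that differ only in example $s$. Their transcripts have the same conditional laws except at $K$ or fewer releases, where the means differ by at most $2G$. Integrating backward in time gives $\mathbb E_{p_0}r_s^2\le\exp(4KG^2/(\tau^2B))$. At most $TB$ examples are used, so
$$\mathbb E\,\mathrm{TV}\le TB\sqrt\Gamma\,\exp\Big(\frac{2KG^2}{\tau^2B}\Big).\tag{7}$$

*Combining both bounds.* We have $\Gamma\le2^{4-d/10}$ and $T\le2^{d/200}$. If $B\ge2^{d/100}$, then (6) is $2^{-\Omega(d)}$. Otherwise, $T\le N$ gives $K\le TB/N+1\le2B$, and (7) is $2^{-\Omega(d)}$. For population gradients, (6) is $2^{-\Omega(d)}$ whenever $\tau\ge2^{-d/50}G$. ∎
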